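# Second-order error bounds for approximation schemes in jointly convex stochastic optimization

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Birge and Wets gives epi-convergence of expectation functionals when the probability measures converge in distribution. We sharpen it for integrands that are jointly convex in the decision and the random vector and Lipschitz in the latter. If the limit measure has a density dominated by a function of bounded variation, the square roots of the optimality gaps converge uniformly, at first order in the distance $W_\infty$. Solutions of the approximating problems are then optimal up to second order, without any growth condition. For every limit measure with finite mean, the worst-case loss is determined up to a factor proportional to the dimension of the random vector. A weaker, also sharp, estimate holds for integrands that are Lipschitz in the decision and differences of convex Lipschitz functions of the random vector.

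*Key words:* Stochastic Optimization, Epi-convergence, Error Bounds, Wasserstein Distance, Recourse.

## 1. Introduction

Replacing the probability measure of a stochastic optimization problem by a nearby one usually changes the objective by an amount proportional to the distance between the measures. We show that for a large class of convex problems the loss from using the resulting decision is much smaller. The bounds come from convexity and from an estimate for averaged second differences. They do not depend on how the approximating measure was constructed.

The problem is

$$\text{find } x\in K \text{ that minimizes } E_f(x)=\int f(x,\xi)\,P(d\xi), \tag{1.1}$$

where $K$ is a nonempty subset of a normed space and $f:K\times\mathbb R^N\to\mathbb R$. We write $E_f^\nu$ for the functional obtained with $P_\nu$ in place of $P$, and give both the value $+\infty$ outside $K$. All measures have finite first moments, $|\cdot|$ is the Euclidean norm, and $W_p$ is the Wasserstein distance of order $p\in[1,\infty]$. The principal example is the program with fixed recourse, where $f(x,\xi)=cx+Q(x,\xi)$ and

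$$Q(x,\xi)=\inf\{q(\xi)y \mid Wy=h(\xi)-T(\xi)x,\ y\ge0\}. \tag{1.2}$$

Here $q,h,T$ are affine in $\xi$ and $W$ has full row rank.

Birge and Wets [3, Theorem 2.8] prove, in this setting with $K\subset\mathbb R^n$ closed, that $E_f^\nu$ converges to $E_f$ both epigraphically and pointwise. They assume that $P_\nu$ converges to $P$ in distribution, that each $f(x,\cdot)$ is continuous and uniformly integrable, and that

$$|f(x,\xi)-f(y,\xi)|\le M\|x-y\|\quad\text{for all }x,y\in K,\ \xi\in\mathbb R^N. \tag{1.3}$$

These hypotheses have since been relaxed by Zervos [17] and by Feinberg, Kasyanov and Royset [5], among others. See also Tian and Royset [16] for discontinuous integrands, and Le [7] for set-valued ones.

What the theorem says about decisions is expressed by the *optimality gaps*

$$R(x)=E_f(x)-\inf E_f,\qquad R^\nu(x)=E_f^\nu(x)-\inf E_f^\nu. \tag{1.4}$$

If $f$ is $L$-Lipschitz in $\xi$, the general quantitative theory [9, 10, 13] gives

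$$\sup_K|E_f^\nu-E_f|\le LW_1(P,P_\nu),\qquad \sup_K|R^\nu-R|\le 2LW_1(P,P_\nu). \tag{1.5}$$

Under quadratic growth, solutions then converge at rate $W_1^{1/2}$ [11].

Better rates are known under further assumptions. Shapiro [14] and Römisch and Schultz [12] obtain Lipschitz estimates for solutions in terms of distances between derivatives, with constants that depend on a modulus of growth or strong convexity. Schemes that preserve conditional means admit aggregation bounds [2], and have second-order integration errors for suitable integrands [8].

Our main result uses neither growth nor preservation of means. Its hypotheses are

$$K\text{ is convex, } f \text{ is convex on } K\times\mathbb R^N,\text{ and each } f(x,\cdot)\text{ is }L\text{-Lipschitz}, \tag{1.6}$$

$$P(d\xi)\le\rho(\xi)\,d\xi\ \text{ for an integrable }\rho\text{ with total variation } V=\int|\nabla\rho|<\infty. \tag{1.7}$$

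Condition (1.6) covers (1.2) with random right-hand sides. Condition (1.7) holds with $V\le\sqrt N$ for the standard normal law. For a density bounded by $b$ and supported in a convex body, it holds with $V$ equal to $b$ times the surface area. We prove in Theorem 3.8 that

$$\sup_K\big|\sqrt{R^\nu}-\sqrt R\big|\le 3\sqrt{LV}\;W_\infty(P,P_\nu). \tag{1.8}$$

Thus every minimizer of $E_f^\nu$ is $9LVW_\infty^2$-optimal for (1.1), whatever the dimension of $x$. For finite $p$ the loss is of order $W_p^{2p/(p+1)}$, and this exponent is best possible. To our knowledge, no superlinear bound was available for the class (1.6) with arbitrary approximating measures. Some structure must be added to the hypotheses of [3]: we show that the loss can be of first order if either convexity or regularity of $P$ is dropped.

Two ingredients have close precedents. Carlier, Delalande and Mérigot [4] estimate the average oscillation of the subdifferential of a convex function on small balls. Proposition 2.2 is an estimate of that kind, proved here by Gaussian smoothing to obtain an absolute constant. The truncation leading from $W_\infty$ to $W_p$ is the one used for plug-in classifiers by Audibert and Tsybakov [1].

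Section 2 contains the estimates for second differences, and Section 3 the convergence results. Their sharpness is the subject of Section 4. In Section 5 we treat random $q$ and $T$, and multistage problems with independent stages.

## 2. Second differences of convex functions

Let $\mathcal G$ be the set of convex 1-Lipschitz functions on $\mathbb R^N$, and put
$$D_wg(\xi)=g(\xi+w)+g(\xi-w)-2g(\xi).$$
For convex $g$ we have $0\le D_{sw}g\le sD_wg$ when $0\le s\le1$. The measure $P$ enters our bounds only through

$$S_P(r)=\sup_{g\in\mathcal G}\int\max_{|w|\le r}D_wg(\xi)\,P(d\xi). \tag{2.1}$$

Always $S_P(r)\le2r$. The maximum is inside the integral because a scheme may move each point in a different direction. Let $Z$ be a standard normal vector in $\mathbb R^N$, and set $\kappa=(\pi\mathrm e/2)^{1/2}<2.07$.

**2.2. Proposition.** *Suppose $g$ is convex and Lipschitz, and let $g_s(\xi)=E\{g(\xi+\sqrt sZ)\}$. Then, for all $\xi$ and $r>0$,*

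$$\max_{|w|\le r}D_wg(\xi)\le2\kappa\,[g_{r^2}(\xi)-g(\xi)]. \tag{2.3}$$

*If $P$ satisfies (1.7), then*

$$S_P(r)\le\kappa Vr^2. \tag{2.4}$$

**Proof.** Take $v\in\partial g(\xi)$ and put $\phi(w)=g(\xi+w)-g(\xi)-v\cdot w$. This function is convex and nonnegative, and $\phi(0)=0$. Hence $\phi(sw)\ge s\phi(w)$ for $s\ge1$.

Let $\theta$ be a unit vector and $Y=\theta\cdot Z$. Since $E\{Z\mid Y\}=Y\theta$, Jensen's inequality gives
$$g_{r^2}(\xi)-g(\xi)=E\{\phi(rZ)\}\ge E\{\phi(rY\theta)\}\ge E\{Y;\,Y\ge1\}\,[\phi(r\theta)+\phi(-r\theta)].$$
The last expectation is $(2\pi\mathrm e)^{-1/2}=1/(2\kappa)$, and the bracket is $D_{r\theta}g(\xi)$. This proves (2.3).

Now let $g\in\mathcal G$. For $s>0$ the function $g_s$ is smooth and convex, has bounded second derivatives, and satisfies $|\nabla g_s|\le1$. Its Laplacian $\Delta g_s$ is nonnegative, so (1.7) and integration by parts give
$$\int\Delta g_s\,dP\le\int\rho\,\Delta g_s\,d\xi\le V.$$
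Since $\partial_sg_s=\frac12\Delta g_s$, we obtain $\int(g_{r^2}-g)\,dP\le\frac12Vr^2$. Integrating (2.3) yields (2.4). □

Fix $t\in(0,1)$. Given points $\zeta,\zeta'$, define $\zeta''$ by $\zeta'=t\zeta+(1-t)\zeta''$, and for any function $g$ put

$$J_g(\zeta,\zeta')=tg(\zeta)+(1-t)g(\zeta'')-g(\zeta'). \tag{2.5}$$

This expression is linear in $g$, vanishes for affine $g$, and is nonnegative for convex $g$.

**2.6. Lemma.** *Suppose $g$ is convex and $L$-Lipschitz. Let $J$ be either $J_g(\xi,\xi')$ or $J_g(\xi',\xi)$, and let $w=(\xi'-\xi)/(1-t)$. Then*

$$J\le(1-t)D_wg(\xi)\quad\text{and}\quad J\le2tL|\xi'-\xi|. \tag{2.7}$$

*Consequently, if $\xi,\xi'$ are random vectors and $\xi$ has law $P$, then for $\delta>0$*

$$E\{J;\ |\xi'-\xi|\le\delta\}\le(1-t)L\,S_P\big(\delta/(1-t)\big). \tag{2.8}$$

**Proof.** In (2.5) we have $(1-t)|\zeta''-\zeta'|=t|\zeta'-\zeta|$, which gives the second bound in (2.7).

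For the first, subtract from $g$ a supporting affine function at $\xi$, and put $k(s)=g(\xi+sw)$. Then $k\ge0=k(0)$ and $D_wg(\xi)=k(1)+k(-1)$. Moreover,
$$J_g(\xi,\xi')=(1-t)k(1)-k(1-t)\le(1-t)k(1),$$
$$J_g(\xi',\xi)=tk(1-t)+(1-t)k(-t)\le t(1-t)[k(1)+k(-1)].$$
Finally, (2.8) follows from the first bound and (2.1). □

## 3. Convergence results

For $\delta>0$ and $\eta\ge0$, say that $P_\nu$ is *$(\delta,\eta)$-close* to $P$ if there are random vectors $\xi,\xi'$ with laws $P,P_\nu$ such that $|\xi'-\xi|>\delta$ with probability at most $\eta$. By Strassen's theorem [15], this holds when $\delta=\eta$ exceeds the Prokhorov distance. Thus convergence in distribution means that one can take $(\delta,\eta)\to(0,0)$.

We begin with a result that assumes nothing about the dependence on $x$ beyond (1.3). Put $e_\nu=E_f^\nu-E_f$ on $K$.

**3.1. Theorem.** *Suppose $f$ satisfies (1.3), and each $f(x,\cdot)$ is a difference of two convex functions whose Lipschitz constants add up to at most $L$. Suppose $P_\nu$ is $(\delta,\eta)$-close to $P$. Then for $x,y\in K$, $m=M\|x-y\|$ and all $r>0$,*

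$$|e_\nu(x)-e_\nu(y)|\le2m\eta+\frac{2\delta}{r}\,[m+LS_P(r)]. \tag{3.2}$$

*If $P$ satisfies (1.7), then*

$$|e_\nu(x)-e_\nu(y)|\le2\eta M\|x-y\|+6\delta\,\big(LVM\|x-y\|\big)^{1/2}. \tag{3.3}$$

**Proof.** Let $F=f(x,\cdot)-f(y,\cdot)$. Then $|F|\le m$ and $e_\nu(x)-e_\nu(y)=E\{F(\xi')-F(\xi)\}$. In particular, (3.2) is immediate for $r\le\delta$.

For $r>\delta$ take $1-t=\delta/r$. On the event $|\xi'-\xi|\le\delta$ use the identity
$$F(\xi')-F(\xi)=(1-t)[F(\xi'')-F(\xi)]-J_F(\xi,\xi'),$$
and on its complement use the bound $2m$. This gives

$$|e_\nu(x)-e_\nu(y)|\le2m\eta+2m\delta/r+E\{|J_F(\xi,\xi')|;\ |\xi'-\xi|\le\delta\}. \tag{3.4}$$

Write $F=g_1-g_2$, with $g_1,g_2$ convex and Lipschitz constants adding up to at most $2L$. Then $|J_F|\le J_{g_1}+J_{g_2}$, and (2.8) yields (3.2).

For (3.3) we may assume $m,L>0$. Use (2.4) with $r=(m/(\kappa LV))^{1/2}$, and note that $4\sqrt\kappa<6$. □

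Inequality (3.4) does not use convexity. For fixed $r$ and merely continuous $F$, its right side tends to zero with $(\delta,\eta)$, by bounded convergence. If also $e_\nu\to0$ at one point, as uniform integrability ensures, the equi-Lipschitz functions $E_f^\nu$ converge pointwise on $K$. This recovers the theorem of [3] as stated in Section 1. Under the additional hypotheses, (3.3) gives convergence in the Hölder seminorm of order $\frac12$ on bounded sets, at a rate linear in the Prokhorov distance.

Joint convexity allows a much closer comparison, because the decision and the random vector can be moved together.

**3.5. Proposition.** *Suppose $f$ satisfies (1.6). Let $\xi,\xi'$ have laws $P,P_\nu$, let $\delta>0$, and put*
$$\beta=2L\,E\{|\xi'-\xi|;\ |\xi'-\xi|>\delta\}.$$
*Then for $x,y\in K$, $t\in(0,1)$ and $z=tx+(1-t)y$,*

$$t[E_f(y)-E_f(x)]\le E_f^\nu(y)-E_f^\nu(z)+(1-t)L\,S_P\big(\delta/(1-t)\big)+t\beta. \tag{3.6}$$

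*The same inequality, still with $S_P$, holds when $E_f$ and $E_f^\nu$ are interchanged. If (1.3) holds and $P_\nu$ is $(\delta,\eta)$-close to $P$, then $\beta$ may be replaced by $2\eta M\|x-y\|$.*

**Proof.** Let $g=f(y,\cdot)$. For any $\zeta,\zeta'$ we have $(z,\zeta')=t(x,\zeta)+(1-t)(y,\zeta'')$. Hence $f(z,\zeta')\le tf(x,\zeta)+(1-t)g(\zeta'')$, which can be written

$$t[f(y,\zeta)-f(x,\zeta)]-[f(y,\zeta')-f(z,\zeta')]\le J_g(\zeta,\zeta'). \tag{3.7}$$

Take $(\zeta,\zeta')=(\xi,\xi')$ and integrate. Use (2.8) where $|\xi'-\xi|\le\delta$, and the second bound in (2.7) elsewhere. This gives (3.6). The choice $(\zeta,\zeta')=(\xi',\xi)$ gives the interchanged inequality.

Under (1.3), the left side of (3.7) is at most $2tM\|x-y\|$. Using this bound where $|\xi'-\xi|>\delta$ proves the last assertion. □

**3.8. Theorem.** *Suppose $f$ satisfies (1.6), $P$ satisfies (1.7), and $\inf E_f>-\infty$. Then for every $P_\nu$,*

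$$\sup_K\big|\sqrt{R^\nu}-\sqrt R\big|\le3\sqrt{LV}\;W_\infty(P,P_\nu), \tag{3.9}$$

*and for $1\le p<\infty$,*

$$\sup_K\big|\sqrt{R^\nu}-\sqrt R\big|\le5\,L^{1/2}\,V^{\frac{p-1}{2(p+1)}}\;W_p(P,P_\nu)^{\frac p{p+1}}. \tag{3.10}$$

**Proof.** By (1.5), $\inf E_f^\nu$ is finite. We may assume that the distance in question is positive and finite, and we take $(\xi,\xi')$ to be an optimal coupling for it.

Put $\varepsilon=\kappa LV\delta^2$. In (3.6), use (2.4) and $E_f^\nu(z)\ge\inf E_f^\nu$, and then take the supremum over $x$. We obtain
$$tR(y)\le R^\nu(y)+\frac{\varepsilon}{1-t}+t\beta.$$
Since $1/(t(1-t))=1/t+1/(1-t)$, this says that
$$R(y)\le\beta+\frac{R^\nu(y)+\varepsilon}{t}+\frac{\varepsilon}{1-t}.$$
The infimum over $t$ of the last two terms is $\big(\sqrt{R^\nu(y)+\varepsilon}+\sqrt\varepsilon\big)^2$. Together with the same argument for the interchanged inequality, this gives

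$$\big|\sqrt{R^\nu(y)}-\sqrt{R(y)}\big|\le2\sqrt\varepsilon+\sqrt\beta. \tag{3.11}$$

For (3.9) take $\delta=W_\infty$. Then $\beta=0$, and $2\sqrt\kappa<3$.

For (3.10) note that $\beta\le2L\delta^{1-p}W_p^p$. The choice $\delta=(W_p^p/V)^{1/(p+1)}$ gives $\beta\le2LV\delta^2$, so the right side of (3.11) is at most $(3+\sqrt2)\,\delta\sqrt{LV}$. □

The hypotheses and constants are unaffected when a convex function of $x$ is added to $f$, provided the infimum stays finite. Adding linear functions shows that every subgradient of $E_f^\nu$ is a $9LVW_\infty^2$-subgradient of $E_f$ at the same point. When a growth condition is available, we also get estimates for the solutions.

**3.12. Corollary.** *Suppose (1.3) and (1.7) hold and $P_\nu$ is $(\delta,\eta)$-close to $P$. Suppose $X^*=\operatorname{argmin}E_f$ is nonempty and $R\ge\gamma\operatorname{dist}(\cdot,X^*)^2$ on $K$, with $\gamma>0$. Let $x^\nu$ minimize $E_f^\nu$, and put $s=\operatorname{dist}(x^\nu,X^*)$. Under the hypotheses of Theorem 3.1,*
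$$s\le\max\big\{(12\delta/\gamma)^{2/3}(LVM)^{1/3},\ 4M\eta/\gamma\big\}.$$
*Under (1.6),*
$$s\le3\delta\,(LV/\gamma)^{1/2}+2M\eta/\gamma.$$

**Proof.** For $x\in X^*$ we have $R(x^\nu)\le e_\nu(x)-e_\nu(x^\nu)$. Hence (3.3) gives $\gamma s^2\le2\eta Ms+6\delta(LVMs)^{1/2}$. Under (1.6), inequality (3.6) with $t=\frac12$ and $y=x^\nu$ gives $\gamma s^2\le4\kappa LV\delta^2+2\eta Ms$. It remains to solve for $s$. □

The second estimate is linear in the Prokhorov distance, which metrizes the convergence assumed in [3].

**3.13. Application.** Consider (1.2) with $q$ and $T$ fixed and $h(\xi)=h_0+H\xi$. Suppose $\{u\mid uW\le q\}$ is nonempty, and let $u^1,\dots,u^k$ be its vertices. Let $K$ be the set of decisions that satisfy the linear first-stage constraints and admit recourse almost surely. As in [3], assume that $K$ is nonempty and is the same for $P$ and $P_\nu$.

Both objectives are then expectations of
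$$f(x,\xi)=cx+\max_j u^j(h_0+H\xi-Tx),$$
which satisfies (1.6) with $L=\max_j|u^jH|$. If (1.7) holds and the optimal value is finite, Theorem 3.8 applies. Its constants involve neither the first-stage data nor the number of vertices, and the solution need not be unique.

**3.14. Implementation.** Many of the schemes in [3, Sections 4, 5 and 7] partition the support and move the mass of each cell to points of its closed convex hull, such as the conditional mean or the vertices. If the cells have diameter at most $\delta$, then $W_\infty(P,P_\nu)\le\delta$. Under the hypotheses of Theorem 3.8, a point $x^\nu$ that solves the discretized problem to accuracy $\alpha$ therefore satisfies
$$E_f(x^\nu)-\inf E_f\le\big(\sqrt\alpha+3\delta\sqrt{LV}\big)^2.$$
A loss of order $\alpha$ thus requires only a mesh of order $\sqrt\alpha$. This remains true when each cell is sent to a single corner, although the optimal value may then be wrong at first order.

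## 4. Sharpness of the bounds

We first show that $S_P$ is the right quantity for every measure, with or without a density. Let $\Lambda_P(\delta)$ be the worst-case loss: the supremum of $R(x^\nu)$ over all $K$ and $f$ satisfying (1.6) with $L=1$, all $P_\nu$ with $W_\infty(P,P_\nu)\le\delta$, and all minimizers $x^\nu$ of $E_f^\nu$.

**4.1. Theorem.** *For every $P$ on $\mathbb R^N$ with finite first moment and every $\delta>0$,*

$$\frac{S_P(2\delta)}{72N}\le\Lambda_P(\delta)\le S_P(2\delta). \tag{4.2}$$

*In particular, $\Lambda_P(\delta)=O(\delta^2)$ as $\delta\downarrow0$ if and only if $S_P(r)=O(r^2)$. Moreover, $\Lambda_P(\delta)=o(\delta)$ if and only if every convex Lipschitz function on $\mathbb R^N$ is differentiable $P$-almost everywhere.*

**Proof.** The upper bound is (3.6) with $t=\frac12$ and $\beta=0$. For the lower bound, let
$$\omega(r)=\sup\Big\{\int D_wg\,dP\ \Big|\ g\in\mathcal G,\ |w|\le r\Big\}.$$
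Given $g\in\mathcal G$ and $|w|\le\delta$, put $G(x)=\int g(\xi+xw)\,P(d\xi)$ for $x\in\mathbb R$. Choose $c\in\partial G(0)$ and set $f(x,\xi)=g(\xi+xw)-cx$. Then $0$ minimizes $E_f$, and
$$R(1)+R(-1)=\int D_wg\,dP.$$
If $P_\nu$ is the law of $\xi\mp w$, then $\pm1$ minimizes $E_f^\nu$. Hence $\omega(\delta)\le2\Lambda_P(\delta)$.

For a positive integer $k$, the identity
$$D_{kw}g(\xi)=\sum_{|j|<k}(k-|j|)\,D_wg(\xi+jw)$$
and the translation invariance of $\mathcal G$ give $\omega(kr)\le k^2\omega(r)$.

Next, pass from $g$ to $g_{r^2}$ by smoothing in one coordinate at a time. Every intermediate function belongs to $\mathcal G$. By symmetry of the normal law, each step increases the integral with respect to $P$ by at most
$$\tfrac12E\{\omega(r|Z_1|)\}\le\tfrac12E\{(1+|Z_1|)^2\}\,\omega(r)\le2\omega(r).$$
Thus (2.3) gives $S_P(r)\le4\kappa N\omega(r)\le9N\omega(r)$. It follows that $S_P(2\delta)\le36N\omega(\delta)\le72N\Lambda_P(\delta)$, which completes the proof of (4.2).

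For the last assertion, put
$$m_g(\xi,r)=r^{-1}\max_{|w|\le r}D_wg(\xi).$$
For $g\in\mathcal G$ this lies in $[0,2]$ and is nondecreasing in $r$. It is at least $\operatorname{diam}\partial g(\xi)$, and it tends to $0$ with $r$ wherever $g$ is differentiable. So if some $g$ is nondifferentiable on a set of positive measure, $S_P(r)/r$ is bounded away from zero.

Suppose there is no such $g$. Take $r_k\downarrow0$ and $g^k\in\mathcal G$ with $g^k(0)=0$. Along a subsequence, $g^k$ converges locally uniformly to some $g\in\mathcal G$. Along this subsequence, for each $r>0$,
$$\limsup_k m_{g^k}(\xi,r_k)\le m_g(\xi,r).$$
The left side therefore vanishes almost everywhere, and the integrals of $m_{g^k}(\cdot,r_k)$ tend to zero by bounded convergence. Since the sequences were arbitrary, $S_P(r)=o(r)$. □

The last condition holds for all absolutely continuous measures. It also appears as the sharp regularity condition for the existence of optimal transport maps; see Gigli [6].

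**4.3. Example.** The exponents in Theorem 3.8 cannot be improved, even for simple recourse. Let $P$ be uniform on $[-1,1]$ and $f(x,\xi)=|x-\xi|$. Then $L=V=1$ and $R(x)=x^2/2$ for $|x|\le1$.

For $0<a<1$, obtain $P_\nu$ by moving the mass of $[0,a]$ to the point $a$. Then $a$ is a median of $P_\nu$, so $R^\nu(a)=0$. Also $W_\infty\le a$ and $W_p^p\le a^{p+1}$. Hence
$$\sqrt{R(a)}-\sqrt{R^\nu(a)}=\frac a{\sqrt2}\ge\frac1{\sqrt2}\,W_p^{p/(p+1)},$$
with exponent $1$ for $p=\infty$. Rescaling $\xi$ and $f$ shows that the dependence on $L$ and $V$ is also correct.

**4.4. Example.** The convexity assumptions cannot be omitted. Let $P$ be uniform on $[0,2\pi]$, let $k$ be a positive integer, and let $0<\delta\le1/k$. Take for $P_\nu$ the law of $\xi+\delta\cos k\xi$. Then
$$\mu:=\int\sin k\xi\;P_\nu(d\xi)=\int\cos k\xi\,\sin(k\delta\cos k\xi)\,P(d\xi)\ge\tfrac12(\sin1)\,k\delta\ge\frac{k\delta}3.$$
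Fix a smooth compactly supported function $\chi$ equal to $1$ on $[-1,2\pi+1]$. On $K=[0,a]$ consider
$$f(x,\xi)=x^2/6-x\,\chi(\xi)\sin k\xi+B(1+\xi^2)^{1/2}.$$
Here $R(x)=x^2/6$, $e_\nu(0)-e_\nu(a)=\mu a$, and $E_f^\nu$ is minimized at $x^\nu=\min\{a,3\mu\}$.

(i) Take $a=k^{-2}$. The second $\xi$-derivative of the middle term is bounded independently of $k$ and has fixed compact support. For a fixed large $B$, the function $f$ is thus convex in each variable separately, with $L$ and $M$ independent of $k$. Since $\mu a\ge\delta\sqrt a/3$, the exponent $\frac12$ in (3.3) is sharp. With $\delta=k^{-3}$ we get $x^\nu=\delta^{2/3}$. So the exponent $\frac23$ in Corollary 3.12 is sharp, and separate convexity does not suffice for Theorem 3.8.

(ii) Take $a=k^{-1}$, $B=0$ and $\delta=k^{-2}$. Then $f$ is Lipschitz in both variables, uniformly in $k$, but is not convex in $\xi$. Now $x^\nu=\delta^{1/2}$ and $R(x^\nu)=\delta/6$. For general Lipschitz integrands, the orders given by (1.5) are therefore attained.

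## 5. Further bounds for programs with recourse

When $q$ or $T$ is random, joint convexity fails and the loss can be of first order. For instance, take $f(x,\xi)=x\xi$ on $K=[0,1]$, and translate a measure with mean $\delta/2$ to one with mean $-\delta/2$. Nevertheless, Proposition 3.5 survives with a first-order term proportional to $|x-y|$. This is the compactly supported setting of [3, Application 2.11].

**5.1. Application.** *Consider (1.2) with $q,h,T$ all random. Suppose $P$ and $P_\nu$ are supported in a compact set $\Xi$, the set $K\subset\mathbb R^n$ is bounded and convex, and $Q$ is finite on $K\times\Xi$. There is a constant $C$, independent of the measures, such that if $P_\nu$ is $(\delta,\eta)$-close to $P$, then for $x,y,z,t$ as in Proposition 3.5,*

$$t[E_f(y)-E_f(x)]\le E_f^\nu(y)-E_f^\nu(z)+C(1-t)S_P\big(\delta/(1-t)\big)+Ct(\delta+\eta)|x-y|. \tag{5.2}$$

*If (1.7) and the growth condition of Corollary 3.12 also hold, every minimizer of $E_f^\nu$ lies within $O(\delta+\eta)$ of $X^*$.*

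**Proof.** Append the columns of $I$ and $-I$ to $W$, with a large fixed cost. The vertices of $\{u\mid uW\le q(\xi)\}$ are bounded uniformly on $\Xi$, so this does not change $Q$ on $K\times\Xi$. Let $\psi(q,w)$ be the value of the enlarged program with right-hand side $w$.

For $q\in q(\Xi)$, the function $\psi(q,\cdot)$ is finite, convex and $\ell$-Lipschitz, with $\ell$ independent of $q$. It is linear on each cell of the arrangement of hyperplanes spanned by the columns. We need two consequences.

(a) The difference $\psi(q,\cdot)-\psi(q',\cdot)$ is $C|q-q'|$-Lipschitz. Indeed, both values are minima over the same basic feasible solutions, whose norms are $O(|w|)$. The difference is thus $O(|q-q'||w|)$, and it is linear on each of finitely many cones with nonempty interior.

(b) Let $\psi_0(w)=\ell\sum_i|n_i\cdot w|$, where the $n_i$ are unit normals of the hyperplanes. Then $\psi_0-\psi(q,\cdot)$ is convex. Indeed, across each wall the normal derivative of $\psi_0$ jumps by $2\ell$, and that of $\psi(q,\cdot)$ by at most $2\ell$.

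Put $w(x,\xi)=h(\xi)-T(\xi)x$. We estimate the left side of (3.7) for $\zeta,\zeta'\in\Xi$. The terms involving $c$ cancel. By (a), replacing $q(\zeta')$ with $q(\zeta)$ in the second bracket costs at most $Ct|\zeta-\zeta'||x-y|$. Furthermore,
$$w(z,\zeta')=t\,w(x,\zeta)+(1-t)\,w(y,\zeta'')+t\,[T(\zeta)-T(\zeta')](x-y).$$
By convexity and Lipschitz continuity of $\psi(q(\zeta),\cdot)$, the left side of (3.7) is therefore at most
$$J_g(\zeta,\zeta')+Ct|\zeta-\zeta'||x-y|,\qquad g=\psi\big(q(\zeta),w(y,\cdot)\big).$$

By (b), $J_g\le J_{\bar g}$, where $\bar g=\psi_0(w(y,\cdot))$. This function does not depend on $\zeta$. It is convex, and Lipschitz uniformly for $y\in K$. Take $(\zeta,\zeta')=(\xi,\xi')$ and apply (2.8) to $\bar g$. Where $|\xi'-\xi|>\delta$, use instead that $Q$ is Lipschitz in $x$ uniformly on $\Xi$. This proves (5.2). The last assertion follows with $t=\frac12$, as in Corollary 3.12. □

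The left side of (3.9) obeys the triangle inequality. This allows us to approximate several stages one after another.

**5.3. Application.** *Let $K_0,\dots,K_\tau$ be nonempty convex sets. Suppose $f_\tau(x_0,\dots,x_\tau,\xi_1,\dots,\xi_\tau)$ is finite, nonnegative and convex on $K_0\times\dots\times K_\tau\times(\mathbb R^N)^\tau$, and $L$-Lipschitz in each $\xi_j$. Suppose the $\xi_j$ are independent, with laws $P^j$ satisfying (1.7) with constants $V_j$. Define*
$$f_{j-1}=\int\inf_{x_j\in K_j}f_j\;P^j(d\xi_j),\qquad j=\tau,\dots,1,$$
*and define $f_0^\nu$ in the same way from laws $P_\nu^j$. Then the optimality gaps $R,R^\nu$ of the first-stage objectives $f_0,f_0^\nu$ satisfy*

$$\sup_{K_0}\big|\sqrt{R^\nu}-\sqrt R\big|\le3\sum_{j=1}^\tau\sqrt{LV_j}\;W_\infty(P^j,P^j_\nu). \tag{5.4}$$

**Proof.** The recursion preserves finiteness, nonnegativity, convexity and the Lipschitz constants. By the triangle inequality, it suffices to compare two models that use $P^j$ and $P_\nu^j$ at stage $j$ and have the same, arbitrary, laws at all other stages.

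The integrand $\inf_{x_j}f_j$ is common to both models. Fix $\xi_1,\dots,\xi_{j-1}$, and let $A,B$ be the two versions of $f_{j-1}$, in either order, as functions of $(x_0,\dots,x_{j-1})$. Put $\varepsilon=\kappa LV_jW_\infty(P^j,P_\nu^j)^2$. By Proposition 3.5 and (2.4),
$$A(tx+(1-t)y)+tB(y)\le A(y)+tB(x)+\frac\varepsilon{1-t}.$$

This inequality is preserved when the last decision variable is minimized out. To see this, append to $y$ a near-minimizer for $A$, and to $x$ a near-minimizer for $B$. It is also preserved by integration with respect to a law common to both models. Hence it holds for the two first-stage objectives. The derivation of (3.11), with $\beta=0$, then bounds the difference of the square roots of their gaps by $2\sqrt\varepsilon$. □
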